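# Optimal Classifiers Must Memorize: The Information Complexity of Partial and Multiclass Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every total binary class of VC dimension $d$ can be learned at the optimal rate $O(d/n)$ while revealing only $O(d\log n)$ bits about which examples were used for training. We show that this fails for partial concept classes and for multiclass classification. For a class of dimension one, every learner with expected risk $C/n$, proper or improper, exposes $n^{\Omega(1/C)}$ training examples to a membership test with an arbitrarily small false positive rate. Its conditional mutual information (CMI) is at least as large.

We also determine how much extra data it takes to memorize less. For a CMI budget $K\gtrsim d\log^2(1/\varepsilon)$, the worst-case sample complexity of partial classes of VC dimension $d$ is
$$\Theta\left(\frac d\varepsilon\left(1+\frac{\log(1/\varepsilon)}{\log(K/d)}\right)\right).$$
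No sample size suffices when $K<d\log(1/(4\varepsilon))$. In contrast, the optimal rate is always attainable with $O(d)$ bits of information in the predictions on the supersample.

## 1 Introduction

Models that generalize well often carry recognizable traces of their training examples. It is natural to ask when these traces come from the choice of algorithm and when the task forces them. The conditional mutual information of Steinke and Zakynthinou (2020a) makes the question precise. It measures how well the output of a learner distinguishes training examples from held-out ones, and it controls both generalization and membership inference.

Two cases are known to behave very differently. In stochastic convex optimization, a sample-optimal learner must expose a constant fraction of its training set (Attias et al., 2024). In ordinary binary classification, little memorization is needed. Every VC class has an empirical risk minimizer with CMI $O(d\log n)$ (Steinke and Zakynthinou, 2020a), and the majority of three such minimizers has the optimal expected risk $O(d/n)$ (Aden-Ali et al., 2024).

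This argument is unavailable for multiclass classification and for partial concept classes, which model assumptions such as a margin. In both settings empirical risk minimization can fail (Daniely and Shalev-Shwartz, 2014; Alon et al., 2021), and the standard learners are of two kinds. One-inclusion learners attain the rate $O(d/n)$, but keep their entire training set. Boosted learners keep about $d\log n$ examples, but lose logarithmic factors in the risk. In this paper we show that no learner can have both advantages, and we characterize the trade-off between them.

### 1.1 Preliminaries

All logarithms are base two, information is measured in bits, and $h_b$ is the binary entropy function.

**Learning setup.** A class $\mathcal H$ is a set of partial functions from a countable domain $\mathcal X$ to a countable label set $\mathcal Y$. It is *partial binary* if $\mathcal Y=\{0,1\}$, and *multiclass* if all its functions are total. A finite multiset of examples is *realizable* if some $h\in\mathcal H$ is defined and correct on all of them. A distribution $P$ is realizable if its finite samples are realizable almost surely.

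A learner receives $S=(Z_1,\ldots,Z_n)\sim P^n$, where $Z_i=(X_i,Y_i)$, and outputs a predictor $W\sim Q_{W|S}$. The predictor may be randomized and need not belong to $\mathcal H$. We write $R(W)$ and $r_S(W)$ for its population and empirical risks under the zero-one loss. Throughout, $Z'=(X',Y')\sim P$ is an independent test example. A learner is *$\varepsilon$-accurate* if $\mathbb E R(W)\le\varepsilon$ for every realizable $P$.

**Leave-one-out dimension.** We say that $\mathcal H$ has *leave-one-out dimension* at most $d$ if there is a prediction rule $\rho(T;x)$ such that every realizable multiset $T$ satisfies
$$\sum_{z=(x,y)\in T}\mathbf 1\{\rho(T-z;x)\ne y\}\le d. \tag{1}$$
We may assume that $\rho(T;x)=y$ whenever $(x,y)\in T$. By symmetry, $\rho(S;\cdot)$ is $d/(n+1)$-accurate.

The one-inclusion rule satisfies (1) for every partial binary class of VC dimension $d$ (Haussler et al., 1994; Alon et al., 2021). For multiclass classes, (1) is the usual bound on out-degrees in the one-inclusion hypergraph (Daniely and Shalev-Shwartz, 2014).

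**Conditional mutual information.** Let $\tilde Z$ consist of $2n$ independent examples from $P$, arranged in pairs $\tilde Z_i=(\tilde Z_{i,0},\tilde Z_{i,1})$. An independent uniform $J\in\{0,1\}^n$ selects the training examples $Z_i=\tilde Z_{i,J_i}$. The CMI of the learner is $\mathrm{CMI}_P=I(W;J\mid\tilde Z)$. It dominates its sample-wise variant:
$$\sum_{i=1}^n I(W;J_i\mid\tilde Z_i)\le \mathrm{CMI}_P, \tag{2}$$
because $H(J\mid W,\tilde Z)\le\sum_iH(J_i\mid W,\tilde Z_i)$.

### 1.2 Our contributions

Write the sample size as $n=\kappa d/\varepsilon$, so that $\kappa=O(1)$ corresponds to the optimal rate.

In Section 3 we construct a partial binary class and a multiclass class, each of dimension $d$, on which every $\varepsilon$-accurate learner exposes at least
$$K^*=d\cdot\max\left\{\log\frac1{4\varepsilon},\ \frac15\left(\frac1{8\varepsilon}\right)^{1/(8\kappa)}\right\} \tag{3}$$
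training examples in expectation. To our knowledge, earlier lower bounds of this kind for classification were at most logarithmic in $n$ at fixed dimension, and concerned only proper learners or sample compression schemes.

In Section 4 we give a learner for every class of dimension $d$ that shows that the exponent $\Theta(1/\kappa)$ and the logarithmic term are both tight. In Section 5 we derive consequences for generalization bounds and sample compression, and show that information in predictions is not subject to the lower bound.

## 2 Two useful lemmas

The first lemma says that a function can respond to an inner product with a secret key only if the key belongs to a short list determined by the function. It rests on the Parseval argument familiar from the theorem of Goldreich and Levin (1989).

Let $\mathcal U=(\mathbb F_2^\ell\times\mathbb F_2)^M$, and write its elements as $u=(k_j,c_j)_{j\in[M]}$.

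**Lemma 2.1.** For every $g:\mathcal U\to[0,1]$ and $\tau>0$ there is a set $\Lambda(g)\subseteq\mathbb F_2^\ell$ of size at most $M/\tau^2$ with the following property.

Fix $V\subseteq[M]$ and keys $k'_j\in\mathbb F_2^\ell$ for $j\in V$. For $e\in\mathbb F_2^V$, let $\bar g(e)$ be the average of $g$ over all $u$ satisfying
$$c_j+\langle k_j,k'_j\rangle=e_j\qquad\text{for all }j\in V.$$
If $F\subseteq V$ contains every $j$ with $k_j'\in\Lambda(g)$, then there is a function $\psi:\mathbb F_2^F\to[0,1]$ such that
$$|\bar g(e)-\psi(e_F)|\le2^{|V|}\tau\qquad\text{for all }e.$$

*Proof.* Write $g(u)=\sum_{\omega\in\mathcal U}\hat g(\omega)(-1)^{\langle\omega,u\rangle}$, and call $\omega$ *heavy* if $|\hat g(\omega)|\ge\tau$. By Parseval's identity there are at most $1/\tau^2$ heavy characters. Let $\Lambda(g)$ consist of all $k$ such that $(k,1)$ is one of the $M$ blocks of a heavy character.

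Under the averaging distribution, the blocks of $u$ are independent. For $j\notin V$, the mean of $(-1)^{\langle\omega_j,u_j\rangle}$ vanishes unless $\omega_j=0$. For $j\in V$ it vanishes unless $\omega_j\in\{0,(k'_j,1)\}$, and in the latter case it equals $(-1)^{e_j}$. Therefore
$$\bar g(e)=\sum_{A\subseteq V}\hat g(\omega^A)(-1)^{\sum_{j\in A}e_j},$$
where $\omega^A$ has the block $(k'_j,1)$ for $j\in A$ and zero blocks elsewhere.

If $A\not\subseteq F$, then $\omega^A$ is not heavy. These terms total at most $2^{|V|}\tau$ in absolute value. The remaining terms depend only on $e_F$. Let $\psi$ be their sum clipped to $[0,1]$. Clipping cannot increase the distance to $\bar g(e)\in[0,1]$. ∎

The second lemma converts a membership test into an information lower bound. A *test* is a function $\varphi(W,x)\in\{0,1\}$, and we say that it *flags* $x$ when its value is one.

**Lemma 2.2.** If $\Pr(\varphi(W,X')=1)\le\xi\le1/2$, then
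$$\sum_{i=1}^nI(W;J_i\mid\tilde Z_i)\ge\mathbb E\sum_{i=1}^n\varphi(W,X_i)-n\big(\xi+h_b(\xi)\big).$$

*Proof.* Let $E_i$ be the event that the held-out member of $\tilde Z_i$ is flagged. That member has law $P$ and is independent of $W$, so $\Pr(E_i)\le\xi$.

Let $A_i$ be the event that $E_i$ fails and some member of the pair is flagged. This event is determined by $(W,\tilde Z_i,\mathbf 1_{E_i})$, and on it the flagged member identifies $J_i$. Hence
$$H(J_i\mid W,\tilde Z_i)\le h_b(\xi)+1-\Pr(A_i).$$
Now use $H(J_i\mid\tilde Z_i)=1$ and $\Pr(A_i)\ge\mathbb E\varphi(W,X_i)-\xi$, and sum over $i$. ∎

## 3 A counterexample

**Theorem 3.1.** For every $d\ge1$ there is a partial binary class $\mathcal H_d$ of VC dimension $d$ with the following property. Let $n\ge1$, $0<\varepsilon\le1/16$ and $\xi>0$, and define $K^*$ by (3) with $\kappa=n\varepsilon/d$. There is a test $\varphi$ such that, for every $\varepsilon$-accurate learner using $n$ examples, some realizable distribution $P$ satisfies

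- (a) $\Pr(\varphi(W,X')=1)\le\xi$,
- (b) $\mathbb E\sum_{i=1}^n\varphi(W,X_i)\ge K^*$,
- (c) $\mathrm{CMI}_P\ge\sum_{i=1}^n I(W;J_i\mid\tilde Z_i)\ge K^*$.

The test depends on neither the learner nor $P$, and it accesses $W$ only through its prediction function. In particular, when $n\ge16Cd$, every learner with expected risk at most $Cd/n$ exposes
$$\frac d5\left(\frac n{8Cd}\right)^{1/(8C)} \tag{4}$$
training examples in expectation on some distribution.

In the construction, positive examples form a clique of a graph and negative examples form an independent set. There are two ways to identify the label of a test point. It is negative if it lacks an edge to a known positive example, and it is positive if it has an edge to a known negative example.

We make positive examples so rare that the learner sees only $O(\kappa)$ of them, and we place edges between the two classes with a small probability $p$. A fraction $p^{O(\kappa)}$ of the negative points is then adjacent to every known positive example. For a suitable $p$, these points outnumber the positive points, so the learner must rely on negative examples. Each of those certifies only a fraction $p$ of the positive points, so about $1/p$ of them are needed. Finally, we encode the edges so that a predictor cannot use an example without revealing one of its keys.

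*Proof of Theorem 3.1.*

**The class.** For $M,\ell\ge1$, let $G_{M,\ell}$ have vertex set $[M]\times\mathcal U$. The vertices $(i,(k_t,c_t)_t)$ and $(j,(k'_t,c'_t)_t)$ are adjacent if
$$i\ne j\quad\text{and}\quad\langle k_j,k'_i\rangle+c_j+c'_i=1 .$$
Let $G$ be the disjoint union of all these graphs. The domain consists of $d$ copies of the vertex set of $G$, indexed by $a\in[d]$. The class $\mathcal H_d$ contains every partial function with finite domain for which, in each copy, the points labeled one form a clique and the points labeled zero form an independent set.

Two points of the same copy cannot be shattered. If they are adjacent they cannot both be negative, and otherwise they cannot both be positive. Any $d$ points from distinct copies are shattered. Thus the VC dimension is $d$.

**Parameters.** By decreasing $\xi$, assume that $n(\xi+h_b(\xi))\le1/80$. Set
$$\eta=\min\left\{\frac\varepsilon{20},\frac\xi{160n}\right\},\qquad M=\lceil n/\eta\rceil,\qquad\tau=2^{-n}\eta,$$
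and choose $\ell$ with $2^\ell\ge M^2/(\tau^2\eta)$. From now on we use only the part $G_{M,\ell}$ of each copy. Two more parameters $\alpha,p\in(0,1)$ will be chosen later.

**A random distribution.** Independently in each copy, generate a population of $M$ examples as follows.

1. Draw independent labels $b_i\sim\mathrm{Bernoulli}(\alpha)$ for $i\in[M]$.
2. For each unordered pair $i\ne j$, set $e_{ij}=b_i$ if $b_i=b_j$. Otherwise let $e_{ij}$ be an independent $\mathrm{Bernoulli}(p)$ coin.
3. Draw independent uniform keys $k_{ij}\in\mathbb F_2^\ell$ for all ordered pairs $(i,j)$.
4. For each unordered pair $i\ne j$, draw $(c_{ij},c_{ji})$ uniformly subject to $\langle k_{ij},k_{ji}\rangle+c_{ij}+c_{ji}=e_{ij}$. Draw each $c_{ii}$ uniformly.

Member $i$ of the population is the vertex $(i,u_i)$, where $u_i=(k_{ij},c_{ij})_{j\in[M]}$, with label $b_i$. Members $i$ and $j$ are adjacent exactly when $e_{ij}=1$. Hence the uniform distribution $P$ on all $dM$ members is realizable. Until the last step of the proof, expectations include the randomness of $P$.

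**The law of an unseen member.** Let $V_a\subseteq[M]$ be the set of indices sampled from copy $a$. Fix $a$ and $i\notin V_a$. We claim that, conditionally on $(S,W)$:

- the label $b_i$ is $\mathrm{Bernoulli}(\alpha)$;
- given $b_i$, the edges $(e_{ij})_{j\in V_a}$ are distributed as in step 2;
- given the label and these edges, $u_i$ is uniform subject to
$$c_{ij}+\langle k_{ij},k_{ji}\rangle=e_{ij}+c_{ji}\qquad\text{for all }j\in V_a. \tag{5}$$

To see this, first fix the sampled indices, which are independent of the population. In step 4, either bit of a pair can be drawn uniformly first and the other computed from it. For pairs with exactly one sampled endpoint, draw the bit of the sampled member first. For the other pairs containing $i$, draw the bit of $i$ first.

Then $S$ is a function of variables that are independent of $b_i$, of the coins on pairs containing $i$, of the keys $(k_{ij})_j$, and of the bits $(c_{ij})_{j\notin V_a}$. The same holds for $W$, which depends only on $S$ and independent randomness. This proves the claim.

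**The test.** Let $g_{a,i}(u)$ be the probability that $W$ predicts the label one at vertex $(i,u)$ of copy $a$. The test flags a vertex $(j,(k_i,c_i)_{i\in[M]})$ of copy $a$ if
$$k_i\in\Lambda(g_{a,i})\quad\text{for some }i\in[M],$$
where $\Lambda$ is the list from Lemma 2.1.

The keys of an unseen member are uniform given $(S,W)$, so it is flagged with probability at most $M^2\tau^{-2}2^{-\ell}\le\eta$. The test example $Z'$ is a sampled member with probability at most $n/M\le\eta$. Therefore
$$\Pr(\varphi(W,X')=1)\le2\eta. \tag{6}$$

**Risk in terms of flagged examples.** Let $F_a\subseteq V_a$ be the set of sampled members of copy $a$ that are flagged. Split it by label into $F_a^+$ and $F_a^-$. These sets are determined by $(S,W)$.

Condition on $(S,W)$ and fix $i\notin V_a$. Apply Lemma 2.1 to $g_{a,i}$ with $V=V_a$, $F=F_a$ and $k'_j=k_{ji}$. The bits $c_{ji}$ in (5) are fixed by $S$. Hence, given $b_i$ and $(e_{ij})_{j\in V_a}$, the probability that $W$ predicts one on member $i$ is within $2^n\tau=\eta$ of a $[0,1]$-valued function $\psi$ of $(e_{ij})_{j\in F_a}$ alone.

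Consider the pattern $e^*$ in which $e_{ij}=b_j$ for every $j\in F_a$. Its joint probabilities with the two labels are
$$\Pr(b_i=1,e^*)=\alpha(1-p)^{|F_a^-|},\qquad\Pr(b_i=0,e^*)=(1-\alpha)p^{|F_a^+|}.$$
On this pattern, $\psi$ errs with probability $1-\psi(e^*)$ under the first label and $\psi(e^*)$ under the second. So the conditional expected loss of $W$ on member $i$ is at least $m_a-\eta$, where
$$m_a=\min\left\{\alpha(1-p)^{|F_a^-|},\ (1-\alpha)p^{|F_a^+|}\right\}.$$
At least a $1-\eta$ fraction of each copy is unseen. Since the learner is $\varepsilon$-accurate for every value of $P$,
$$\frac1d\sum_{a=1}^d\mathbb E\,m_a\le\varepsilon+2\eta\le1.1\,\varepsilon. \tag{7}$$

**Choosing $\alpha$ and $p$.** Let $f=\frac1d\sum_a\mathbb E|F_a|$. We use one choice for each term of (3).

For the first term, take $\alpha=p=1/2$. Then $m_a\ge2^{-|F_a|-1}$. By (7) and Jensen's inequality,
$$f\ge\log\frac1{2.2\,\varepsilon}\ge\log\frac1{4\varepsilon}+\frac1{40}.$$

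For the second term, take $\alpha=4\varepsilon$ and $p=(8\varepsilon)^{1/(8\kappa)}$. The number $N_a$ of positive training examples from copy $a$ has mean $\alpha n/d=4\kappa$. By Markov's inequality, $N_a\le8\kappa$ with probability at least $1/2$. On that event,
$$(1-\alpha)p^{|F_a^+|}\ge\tfrac12p^{8\kappa}=\alpha .$$
It follows that
$$m_a\ge\alpha(1-p)^{|F_a|}\,\mathbf 1\{N_a\le8\kappa\}\ge\alpha\big(\mathbf 1\{N_a\le8\kappa\}-p|F_a|\big).$$
Now (7) gives $4\varepsilon(1/2-pf)\le1.1\,\varepsilon$, and hence
$$f\ge\frac9{40p}\ge\frac1{5p}+\frac1{40}.$$

With the choice corresponding to the larger term of (3), we obtain
$$\mathbb E\sum_{i=1}^n\varphi(W,X_i)\ge df\ge K^*+\frac1{40}. \tag{8}$$

**Fixing the distribution.** For a fixed $P$, let $t(P)\le n$ be the expected number of flagged training examples, and let $q(P)=\Pr(\varphi(W,X')=1)$. By (6), (8) and the choice of $\eta$, some value of $P$ satisfies
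$$t(P)-\frac n\xi\,q(P)\ge K^*+\frac1{80}.$$
The right-hand side is positive and $t(P)\le n$, which gives (a). Also $t(P)\ge K^*+1/80$, which gives (b). Lemma 2.2 and (2) then give (c). ∎

The result transfers to total functions when each undefined value is replaced by a label that names the concept, a device also used by Pabbaraju (2024). Recall that the DS dimension characterizes multiclass learnability (Brukhim et al., 2022).

**Corollary 3.2.** For every $d\ge1$, the conclusions of Theorem 3.1 hold for a multiclass class of DS dimension $d$ and leave-one-out dimension at most $d$.

This proof and the other omitted proofs are in Appendix A.

## 4 Trading examples for information

We now show that the dependence on $\kappa$ in Theorem 3.1 is tight up to a constant in the exponent.

**Theorem 4.1.** Let $\mathcal H$ have leave-one-out dimension at most $d$, where $d\ge1$, and let $0<\varepsilon<1$. For an integer $B\ge1$, put $\lambda=\max\{2,(9/\varepsilon)^{1/B}\}$. For every $n\ge18Bd/\varepsilon$ there is an $\varepsilon$-accurate learner such that, for every realizable $P$,

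- (a) its output consists of at most $10Bd\lambda^3$ training examples in expectation,
- (b) $\mathrm{CMI}_P\le20Bd\lambda^3$.

A constant $B$ gives the optimal sample size with CMI $O(d\varepsilon^{-3/B})$. At the other extreme, $B=\lceil\log(9/\varepsilon)\rceil$ gives CMI $O(d\log(1/\varepsilon))$, which matches the first term of (3).

The learner is a form of boosting by filtering (Freund, 1995), with weights capped as in MadaBoost (Domingo and Watanabe, 2000). Its step size $\lambda$ can be very large, which reduces the number of rounds and therefore the number of fresh examples.

**Algorithm 1.** Let $m=\lceil8d/\varepsilon\rceil$, and take $2B$ disjoint blocks of $m$ training examples. For integers $v$, define $\mu(v)=\min\{1,\lambda^v\}$. Start with the constant function $v_0(z)=-B$. For $t=1,\ldots,2B$:

1. Retain each example $z$ of block $t$ independently with probability $w_t(z)=\mu(v_{t-1}(z)+3)$. Let $T_t$ be the retained multiset.
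2. Set $g_t=\rho(T_t;\cdot)$.
3. Set $v_t(x,y)=v_{t-1}(x,y)-1+4\cdot\mathbf 1\{g_t(x)\ne y\}$.

Output $W=(T_1,\ldots,T_{2B})$, which predicts by the plurality vote of $g_1,\ldots,g_{2B}$.

*Proof of Theorem 4.1.* Since $m\le9d/\varepsilon$, there are enough examples for the blocks, and $\lambda^{-B}\le d/m$.

**One round.** Condition on the rounds before $t$, so that $w_t$ is fixed. Append $Z'$ to block $t$ and retain it by the same rule. By (1), at most $d$ of the $m+1$ examples are both retained and misclassified by $\rho$ trained on the other retained examples. By exchangeability,
$$\mathbb E\big[w_t(Z')\mathbf 1\{g_t(X')\ne Y'\}\big]\le\frac d{m+1}. \tag{9}$$

**A potential.** Let $\Phi(v)=\sum_{u\le v}\mu(u)$, where the sum is over integers. Since $\lambda\ge2$, we have $\Phi(-B)\le2d/m$. Moreover,
$$\Phi(v-1)=\Phi(v)-\mu(v),\qquad\Phi(v+3)-\Phi(v-1)\le4\mu(v+3).$$
Write $v_t$ for $v_t(Z')$. These relations and (9) give
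$$\mathbb E\Phi(v_t)\le\mathbb E\Phi(v_{t-1})-\mathbb E\mu(v_{t-1})+\frac{4d}m .$$
Summing over the rounds,
$$\mathbb E\Phi(v_{2B})+\sum_{t=1}^{2B}\mathbb E\mu(v_{t-1})\le\frac{(8B+2)d}m. \tag{10}$$

**Accuracy.** If the plurality vote errs on $Z'$, then at least $B$ voters err. In that case $v_{2B}\ge-B-2B+4B=B$, so $\Phi(v_{2B})\ge B+1$. By (10),
$$\mathbb ER(W)\le\frac{(8B+2)d}{(B+1)m}\le\frac{8d}m\le\varepsilon .$$

**(a).** Using $\mu(v+3)\le\lambda^3\mu(v)$ and (10),
$$\mathbb E\sum_t|T_t|=m\sum_t\mathbb Ew_t(Z')\le10Bd\lambda^3 .$$

**(b).** Implement step 1 with independent uniform variables $U=(U_1,\ldots,U_n)$ in $[0,1]$, retaining $Z_i$ in block $t$ if $U_i\le w_t(Z_i)$. Since $U$ is independent of $(\tilde Z,J)$,
$$\mathrm{CMI}_P\le I(W;J\mid\tilde Z,U)\le\sum_tH(T_t\mid\tilde Z,U,T_{<t}).$$
Call a pair $i$ of block $t$ *active* if $U_i\le\max_c w_t(\tilde Z_{i,c})$. The active pairs are determined by $(\tilde Z,U,T_{<t})$. Given these variables, $T_t$ is determined by the bits $J_i$ of the active pairs.

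The $t$-th entropy is therefore at most the expected number of active pairs. The pairs and coins of block $t$ are independent of $T_{<t}$, so this number is at most $2m\,\mathbb Ew_t(Z')$. Summing as in part (a) finishes the proof. ∎

Theorems 3.1 and 4.1 together determine the sample complexity of learning under an information budget. Let $N(d,\varepsilon,K)$ be the smallest $n$ such that every partial binary class of VC dimension at most $d$ has an $\varepsilon$-accurate learner that uses $n$ examples and satisfies $\mathrm{CMI}_P\le K$ for all realizable $P$.

**Corollary 4.2.** Let $0<\varepsilon\le1/16$ and $L=\log(9/\varepsilon)$.

- (a) If $K<d\log(1/(4\varepsilon))$, then $N(d,\varepsilon,K)=\infty$.
- (b) If $K\ge160d\lceil L\rceil$, then $N(d,\varepsilon,K)=O(dL/\varepsilon)$.
- (c) If $K\ge1600dL^2$, then
$$N(d,\varepsilon,K)=\Theta\left(\frac d\varepsilon\left(1+\frac{\log(1/\varepsilon)}{\log(K/d)}\right)\right).$$

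All constants are universal. The same statements hold for multiclass classes of leave-one-out dimension at most $d$.

## 5 Implications for other bounds

**CMI generalization bounds.** Steinke and Zakynthinou (2020a) proved the fast-rate bound $\mathbb ER(W)\le2\,\mathbb Er_S(W)+3\,\mathrm{CMI}_P/n$. Haghifam et al. (2021) asked for which learning problems such bounds can recover the minimax rate. On our classes they cannot, whichever learner is used.

**Corollary 5.1.** Let $n\ge256d$. On the classes of Theorem 3.1 and Corollary 3.2, every learner satisfies
$$\sup_{P\text{ realizable}}\left(2\,\mathbb Er_S(W)+\frac{3\,\mathrm{CMI}_P}n\right)\ge\frac dn\log\frac n{16d},$$
although expected risk $d/(n+1)$ is attainable.

**Sample compression.** Suppose that $W$ is determined by a list of at most $s$ training examples and $s$ additional bits. Given $\tilde Z$, it takes at most $(2n+1)^s2^s$ values, so $\mathrm{CMI}_P\le s\log(4n+2)$. By (4), a compression-based learner with expected risk $C/n$ on our classes of dimension one needs
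$$s\ge n^{\Omega(1/C)}.$$
For schemes of polylogarithmic size, (3) forces expected risk $\Omega\big(\log n/(n\log\log n)\big)$. The loss incurred by small compression schemes in these settings therefore cannot be removed by a sharper analysis.

**Information in predictions.** Evaluated CMI replaces $W$ with its table of losses on $\tilde Z$ (Steinke and Zakynthinou, 2020a). Functional CMI replaces it with its table of predictions on $\tilde Z$ (Harutyunyan et al., 2021). For binary labels the two coincide. Hanneke and Wang (2026) used a majority vote to obtain evaluated CMI $O(d)$ for total VC classes. A majority vote also works in our setting.

**Proposition 5.2.** Every class of leave-one-out dimension at most $d$ has a learner with expected risk at most $4.5\,d/n$ and evaluated CMI at most $18d$ on every realizable distribution.

Thus, at the optimal rate on $\mathcal H_1$, the information in the predictions on $\tilde Z$ can be constant, while the information in the whole predictor is polynomial in $n$ for every learner. The test of Theorem 3.1 exploits this difference by evaluating the predictor away from the data.

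## 6 Related work

**Information complexity of VC classes.** Steinke and Zakynthinou (2020b) conjectured that total VC classes admit accurate learners with CMI $O(d)$. Haghifam et al. (2021) refuted the realizable version for proper learners and proved $O(s)$ bounds for stable compression schemes of size $s$. Their lower bound comes from the suboptimal risk of proper learning, whereas ours applies to all learners. The counting in Theorem 4.1(b) is in the spirit of their bound for stable compression.

**Memorization and tracing.** Feldman (2020) and Brown et al. (2021) showed that accurate prediction can require memorization when the data contain many rare subpopulations. Feldman et al. (2025) studied how the number of memorized bits decreases with the sample size. Attias et al. (2024) and Voitovych et al. (2025) proved tracing lower bounds in stochastic convex optimization, and the latter contrast them with total binary classification. Theorem 3.1 uses the same kind of soundness and recall guarantees, for a single classification problem of constant dimension.

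**Partial and multiclass classes.** The clique versus independent set problem is due to Yannakakis (1991). Alon et al. (2021) used lower bounds for this problem to construct partial classes of VC dimension one that need compression size $(\log n)^{1-o(1)}$, and Pabbaraju (2024) transferred the result to multiclass learning. Boosting limits such lower bounds to $O(d\log n)$ examples. We obtain a polynomial bound by requiring optimal population risk in place of consistency with the sample. Aden-Ali et al. (2023) gave optimal high-probability learners for partial classes based on one-inclusion predictors. Our result shows that no learner can match their rate in expectation with a predictor built from polylogarithmically many examples.

## 7 Conclusion

For partial and multiclass classes, the optimal rate can force a learner to expose polynomially many training examples. Using $\kappa$ times more data reduces the exponent to $\Theta(1/\kappa)$, until the exposure reaches a floor of order $d\log(1/\varepsilon)$.

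Our sample complexity bounds differ by a factor of at most $O(\log\log(1/\varepsilon))$ for budgets between those of Corollary 4.2(b) and (c). Our membership test is not computationally efficient. Finally, the construction uses partial concepts or many labels in an essential way, so it does not decide whether total binary classes admit improper interpolating learners with CMI $O(d)$.

## Appendix A: Proofs

### A.1 Proof of Corollary 3.2

The class $\mathcal H_d$ is countable. Use the label set $\{0,1\}\sqcup\mathcal H_d$, and extend each $h\in\mathcal H_d$ to a total function $\bar h$ that takes the label $h$ wherever $h$ was undefined.

A set of points is *DS-shattered* if the class induces on it a finite nonempty family of patterns in which every pattern has, for each coordinate, a neighbor that differs in exactly that coordinate. Consider such a family on at least two points. If a pattern takes a label $h\in\mathcal H_d$ at one coordinate, then so does its neighbor in any other direction. Both patterns would be restrictions of $\bar h$, which is impossible. Hence all patterns are binary and form a full cube, so $\mathcal H_d$ shatters the points. Conversely, every set shattered by $\mathcal H_d$ is DS-shattered. The DS dimension is therefore $d$.

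To verify (1), predict with $\bar h$ if some training label equals $h\in\mathcal H_d$, and otherwise use the rule for $\mathcal H_d$. On a realizable multiset with only binary labels, this rule makes at most $d$ leave-one-out mistakes. With exactly one nonbinary label it makes at most one, and with more it makes none.

The distributions in the proof of Theorem 3.1 remain realizable. That proof uses only that a predictor which outputs the label one with probability $g$ has loss $1-g$ on a positive example and at least $g$ on a negative example. It therefore applies unchanged. ∎

### A.2 Proof of Corollary 4.2

Part (a) follows from the first term of (3). Part (b) is Theorem 4.1 with $B=\lceil L\rceil$, for which $\lambda=2$.

For the upper bound in (c), put $k=K/d\ge1600L^2$ and $B=\lceil6L/\log k\rceil$. Since $k\ge64$, we have $\lambda^3\le\sqrt k$ and $B\le2L$. Theorem 4.1 uses $O(Bd/\varepsilon)$ examples and gives
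$$\mathrm{CMI}_P\le40Ld\sqrt k\le K.$$

For the lower bound, put $q=1/(8\varepsilon)\ge2$. Theorem 3.1(c) gives $q^{1/(8\kappa)}\le5k$, so
$$\kappa\ge\frac{\log q}{8\log(5k)}=\Omega\left(\frac{\log(1/\varepsilon)}{\log k}\right).$$
Theorem 3.1(b) also gives $K^*\le n=8\kappa dq$, so $q^{1/(8\kappa)}\le40\kappa q$. If $\kappa\le1/64$, this would imply $q^8<q$. Hence $\kappa>1/64$, and the two bounds on $\kappa$ prove (c).

The multiclass statements follow in the same way from Corollary 3.2. ∎

### A.3 Proof of Corollary 5.1

Let $\beta$ be the supremum in the statement, and put $\varepsilon=\sqrt{d/n}\le1/16$. If $\beta>\varepsilon$, the claim follows from the inequality $\sqrt x\ge\log(x/16)$ with $x=n/d$.

Otherwise, the fast-rate bound shows that the learner is $\varepsilon$-accurate. The first term of (3) then gives a distribution with $\mathrm{CMI}_P\ge\frac d2\log\frac n{16d}$, and the claim follows. ∎

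### A.4 Proof of Proposition 5.2

Let $m=\lfloor n/3\rfloor$. Train $\rho$ on three disjoint blocks of $m$ examples and output the plurality vote. Each voter has expected risk at most $d/(m+1)$, and the vote errs only if at least two voters err. Its expected risk is therefore at most $1.5\,d/(m+1)\le4.5\,d/n$.

For an entry $z$ of $\tilde Z$, let $e_t(z)$ be the probability, given $\tilde Z$, that voter $t$ misclassifies $z$. The voters are independent given $\tilde Z$. So the vote misclassifies $z$ with conditional probability
$$q(z)\le e_1e_2+e_1e_3+e_2e_3\le\tfrac13(e_1+e_2+e_3)^2 .$$
The evaluated CMI is at most the entropy of the loss table given $\tilde Z$. By subadditivity and the inequality $h_b(q)\le2\sqrt q$, this entropy is at most
$$\frac2{\sqrt3}\sum_{t=1}^3\mathbb E\sum_ze_t(z).$$

Each voter is correct on its own $m$ training examples. The other $2n-m\le5(m+1)$ examples of $\tilde Z$ are independent of that voter, so $\mathbb E\sum_ze_t(z)\le5d$. The total is at most $30d/\sqrt3\le18d$. ∎
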